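# A Short Proof of the Quasi-PTAS for Unsplittable Flow on Trees with Few Leaves and Bounded Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arackaparambil, Chakrabarti and Huang gave a deterministic quasi-polynomial time approximation scheme for the Unsplittable Flow Problem (UFP) with $n$ demands on a tree with $\mathrm{polylog}(n)$ leaves, when capacities and resource requirements are integers bounded by $2^{\mathrm{polylog}(n)}$. We give a short, self-contained proof of their theorem. It needs no linear programming, no classification of demands by size, profit or density, and no subroutine for line graphs. The algorithm is the textbook knapsack recurrence inside a centroid recursion. Its analysis rests on the pigeonhole principle and the identity $1+2+\dots+2^{r-1}=2^r-1$.

## 1 Introduction

An instance of the Unsplittable Flow Problem (UFP) on a tree consists of a tree $G=(V,E)$, a capacity $c_e$ for each edge, and a set $D$ of $n$ demands. Demand $i$ has endpoints $s_i,t_i\in V$, a resource requirement $\rho_i$ and a profit $w_i$. It *uses* the edges of the path from $s_i$ to $t_i$. A set $S\subseteq D$ is *feasible* if, for each edge $e$, the members of $S$ that use $e$ have total requirement at most $c_e$. We seek a feasible set of maximum profit $w(S)=\sum_{i\in S}w_i$. Throughout, capacities are integers in $[0,L]$ for an integer $L\ge1$, requirements are positive integers, and profits are arbitrary integers.

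On one edge this is the Knapsack Problem, and on stars it is already APX-hard [SV02]. For line graphs with quasi-polynomially bounded capacities and requirements, Bansal et al. [BCES06] found a quasi-polynomial time approximation scheme (quasi-PTAS). Batra et al. [BGK+15] removed the boundedness assumption on lines, and Grandoni, Mömke and Wiese [GMW22] obtained a PTAS there. In another direction, Arackaparambil, Chakrabarti and Huang [ACH09] extended the scheme of [BCES06] to trees with few leaves. We reprove their main result, Theorem 1 of [ACH09], in the following form.

**Theorem 1.** *There is a deterministic algorithm that, given $\varepsilon\in(0,1)$ and a* UFP *instance as above on a tree with $\ell$ leaves, finds a feasible set with at least $1-\varepsilon$ times the optimal profit. With $N=2n+2\ell$, its running time is*
$$(NL)^{O(\varepsilon^{-1}\ell^2\,\lg N\,\lg(L+1))}$$
*times a polynomial in the input length. In particular, it is a quasi-PTAS when $\ell\le\mathrm{polylog}(n)$ and $L\le 2^{\mathrm{polylog}(n)}$.*

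As in [ACH09], the no-bottleneck assumption is not needed: a requirement may exceed the smallest capacity.

The difficult step in schemes of this kind is to choose among the demands that cross a common point. Table 1 shows how the closest earlier arguments do it. All of them split the demands into classes of similar ones and approximate the load of each class separately.

| Work | Setting | Demands classified by | Selection within a class |
|---|---|---|---|
| [BCES06] | Lines | Profit density, then large or small | Enumerate large demands, guess a profile, round an LP |
| [ACH09] | Trees with few leaves | Pair of tree segments, then as in [BCES06] | As in [BCES06], whose algorithm and analysis are invoked |
| [HMW14] | Covering version on lines | Size and cost | Enumerate, or guess a profile, round an LP and add long demands |
| [AGH+25] | Lines with time windows and augmented capacities | Size and profit | Linear grouping into boxes, then matching |
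| This paper | Trees with few leaves | No classes | Knapsack recurrence on all crossing demands at once |

Table 1: Treatment of Crossing Demands in Related Algorithms

**Our Techniques:** We keep the recursive framework of [BCES06]. We select among the demands through a central vertex, without loading any edge more than the optimum's selection does, and recurse on what remains. To make the selection, we guess a few *checkpoint* edges and a budget for each, ignore all other edges, and solve the resulting multidimensional knapsack problem exactly.

One lemma (Lemma 3) explains why a few checkpoints suffice. Walk from a leaf toward the central vertex, so that the load of the optimum's crossing demands only grows. Discarding a demand already met frees capacity for the rest of the walk. The more capacity is free, the longer we can wait before placing the next checkpoint. Giving up one of every $K$ consecutive blocks of demands lets the guaranteed free capacity double every $K$ checkpoints. Thus $O(K\lg(L+1))$ checkpoints are enough, at the cost of a $1/K$ fraction of the profit. The sizes of individual demands play no role, which is why no classes are needed.

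Several ingredients are borrowed. The fact that a step-shaped profile needs only one constraint per step underlies the LP rounding in [BCES06, HMW14]. Sacrificing a little profit to create slack is a theme of [BGK+15, GMWZ17]. Discarding the cheapest residue class is the shifting technique [HM85, Bak94], and letting discarded groups pay for the rounding of other groups goes back to bin packing [FL81, KK82]. To our knowledge, the doubling argument of Lemma 3, and the resulting proof without classes or linear programs, are new.

## 2 Preliminaries

We discard the demands with $w_i\le0$. We accept and set aside the remaining demands with $s_i=t_i$, since they use no edge. As in [ACH09], we suppress every vertex of degree 2 that is not an endpoint of a demand, giving the merged edge the smaller of the two capacities. A tree with $\ell$ leaves has at most $\ell$ vertices of degree at least 3, so now $|V|\le N$.

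We need two standard facts about trees.

- A subtree of $G$ has at most $\ell$ leaves. Indeed, it is obtained by deleting leaves one at a time, and no such deletion increases their number.
- Every tree has a *centroid*, a vertex whose removal leaves components with at most half of the vertices each. Take a vertex minimizing the sum of distances to all vertices: a step into a component with more than half of the vertices would decrease this sum.

For a set $S$ of demands, $\mathrm{load}(S,e)$ is the total requirement of the members of $S$ that use $e$. The *profile* $\mathrm{prof}(S)$ is the vector of these loads. Vectors are compared coordinatewise, so $S$ is feasible exactly when $\mathrm{prof}(S)\le c$.

**Definition 1.** A *pile* at a vertex $v$ is a set of demands whose paths all contain $v$. With the tree rooted at $v$, an edge $g$ is *above* an edge $e$ if $g=e$ or $g$ lies on the path from $e$ to $v$.

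A member of a pile that uses $e$ also uses every edge above $e$. Hence every pile $S$ at $v$ satisfies
$$\mathrm{load}(S,e)\le\mathrm{load}(S,g)\qquad\text{whenever $g$ is above $e$.}\tag{1}$$

The following parameters are computed from the original input and stay fixed during the recursion:
$$K=\lceil \ell/\varepsilon\rceil,\qquad \lambda=1+\lfloor\lg(L+1)\rfloor,\qquad d=\ell K\lambda .$$

## 3 A Quasi-PTAS for UFP on Trees

We present the algorithm, bound its running time, and then prove its guarantee.

Let $D_v$ be the set of all demands whose paths contain $v$. Given *checkpoints* $R\subseteq E$ and *budgets* $b\in\{0,\dots,L\}^R$, the routine KNAPSACK$(D_v,R,b)$ returns a most profitable set $S\subseteq D_v$ subject to $\mathrm{load}(S,g)\le b_g$ for all $g\in R$.

The routine is the usual dynamic program. Number the demands of $D_v$ as $1,2,\dots$, and let $a_i$ be the vector of loads that demand $i$ alone puts on $R$. For $x\in\{0,\dots,L\}^R$, the best profit $W(i,x)$ obtainable from the first $i$ demands within budgets $x$ satisfies
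$$W(0,x)=0,\qquad W(i,x)=\max\{W(i-1,x),\ w_i+W(i-1,x-a_i)\},$$
where the second option is allowed only if $a_i\le x$. Tracing back from $W(|D_v|,b)$ gives the set.

> 1. **if** $G$ has one vertex **then return** $\emptyset$
> 2. let $v$ be a centroid of $G$, and let $G_1,\dots,G_k$ be the components of $G-v$
> 3. partition $D$ into $D_v$ and the sets $D_1,\dots,D_k$ of demands lying inside $G_1,\dots,G_k$
> 4. **foreach** $R\subseteq E$ with $|R|\le d$ and each $b\in\{0,\dots,L\}^R$ **do**
> 5. &emsp; $S\leftarrow$ KNAPSACK$(D_v,R,b)$
> 6. &emsp; **if** $\mathrm{prof}(S)\le c$ **then** record $S\cup\bigcup_{j=1}^k \text{SOLVE}\big(G_j,\ (c-\mathrm{prof}(S))|_{G_j},\ D_j\big)$
> 7. **return** a recorded set of maximum profit

Algorithm 1: SOLVE$(G,c,D)$

Every recursive call again receives a tree with at most $\ell$ leaves and integer capacities in $[0,L]$.

**Theorem 2.** SOLVE *runs within the time bound of Theorem 1.*

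*Proof.* Line 4 tries at most $M=(N(L+1))^d$ pairs $(R,b)$. Each pair needs a table with at most $(n+1)(L+1)^d\le NM$ entries and at most $N$ recursive calls. The recursion has depth at most $\lg N$. The total time is therefore $(NM)^{O(\lg N)}=(NL)^{O(d\lg N)}$ times a polynomial in the input length. Finally, $d=O(\varepsilon^{-1}\ell^2\lg(L+1))$. □

We turn to the guarantee. The next lemma places the checkpoints along one path.

**Lemma 3.** *Let $A$ be a feasible pile at $v$, and let $P$ be a path with one end at $v$. There are a set $Z\subseteq A$ with $w(Z)\le w(A)/K$ and a set $R$ of at most $K\lambda$ edges with the following property: above every edge $e$ of $P$ there is an edge $g\in R$ such that*
$$\mathrm{load}(A\setminus Z,\,g)\le\mathrm{load}(A,e).$$

*Proof.* We may assume that $P$ has an edge. Walk along $P$ toward $v$, cutting its edges greedily into nonempty intervals $I_0,\dots,I_p$. The interval $I_j$ starts at the first edge $f_j$ not yet covered, and extends as far as possible subject to its last edge $g_j$ satisfying
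$$\mathrm{load}(A,g_j)\le \mathrm{load}(A,f_j)+2^{\lfloor j/K\rfloor}-1.\tag{2}$$
Put $R=\{g_0,\dots,g_p\}$.

For $0\le j<p$, let the *block* $B_j$ consist of the demands of $A$ that use $f_{j+1}$ but not $f_j$. Once a demand of $A$ uses an edge of the walk, it uses all later edges. Hence the blocks are disjoint, and the total requirement of $B_j$ is $\mathrm{load}(A,f_{j+1})-\mathrm{load}(A,f_j)$. This is at least $2^{\lfloor j/K\rfloor}$, because loads are integers and $I_j$ could not be extended to $f_{j+1}$.

By the pigeonhole principle, for some $q\in\{0,\dots,K-1\}$ the set
$$Z=\bigcup_{j\,\equiv\, q \ (\mathrm{mod}\ K)}B_j$$
has profit at most $w(A)/K$.

Fix $j\le p$ and let $r=\lfloor j/K\rfloor$. The $r$ blocks $B_{q+hK}$ with $0\le h<r$ lie in $Z$ and have indices below $j$, so all their demands use $g_j$. Thus
$$\mathrm{load}(Z,g_j)\ \ge\ \sum_{h=0}^{r-1}2^h\ =\ 2^r-1.\tag{3}$$
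Subtract (3) from (2) and apply (1). For every $e\in I_j$ we obtain
$$\mathrm{load}(A\setminus Z,\,g_j)\le\mathrm{load}(A,f_j)\le\mathrm{load}(A,e),$$
and $g_j$ is above $e$, as required.

Finally, $Z$ is feasible, so (3) gives $2^r-1\le L$, and hence $r<\lambda$. Every index $j$ is therefore less than $K\lambda$, so $|R|\le K\lambda$. □

**Lemma 4.** *For every feasible $A\subseteq D_v$, some set $S$ computed in line 5 satisfies $w(S)\ge(1-\varepsilon)w(A)$ and $\mathrm{prof}(S)\le\mathrm{prof}(A)$.*

*Proof.* The paths from $v$ to the leaves cover all edges, and there are at most $\ell$ of them. Apply Lemma 3 to each of these paths, always with the same pile $A$. Let $R$ be the union of the resulting edge sets, and let $A'$ be $A$ with all the resulting sets $Z$ removed. Then $|R|\le d$ and
$$w(A')\ge(1-\ell/K)\,w(A)\ge(1-\varepsilon)w(A).$$

Consider the set $S$ computed for this $R$ and the budgets $b_g=\mathrm{load}(A',g)\le L$. Since $A'$ respects these budgets, $w(S)\ge w(A')$. For any edge $e$, take the checkpoint $g\in R$ above $e$ supplied by Lemma 3. As $S$ is a pile at $v$, (1) gives
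$$\mathrm{load}(S,e)\le\mathrm{load}(S,g)\le b_g=\mathrm{load}(A',g)\le\mathrm{load}(A,e).\qquad\square$$

**Theorem 5.** SOLVE$(G,c,D)$ *returns a feasible set of profit at least $(1-\varepsilon)w(\mathcal O)$, where $\mathcal O$ is an optimal solution of $(G,c,D)$.*

*Proof.* We use induction on the number of vertices. A one-vertex tree has no demands, so the claim holds there. For a larger tree, every recorded set is feasible: $S$ passes the test in line 6, and the recursive solutions respect the residual capacities of the disjoint trees $G_j$.

Let $A=\mathcal O\cap D_v$, and take $S$ from Lemma 4. It passes the test because $\mathrm{prof}(S)\le\mathrm{prof}(A)\le c$. Moreover, for each $j$,
$$\mathrm{prof}(\mathcal O\cap D_j)\le c-\mathrm{prof}(A)\le c-\mathrm{prof}(S),$$
so $\mathcal O\cap D_j$ is feasible in the recursive call on $G_j$. By induction, the set recorded for $S$ has profit at least
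$$(1-\varepsilon)w(A)+\sum_{j=1}^k(1-\varepsilon)w(\mathcal O\cap D_j)=(1-\varepsilon)w(\mathcal O).\qquad\square$$

Theorems 2 and 5 together prove Theorem 1.
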